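# Is one excluded covariate enough? Optimal rates for inference from the sample distribution under informative assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When assignment to a treatment depends on the response, population means can be estimated by modeling the distribution of the observed responses. Pfeffermann and Landsman (2011) suggest that this sample distribution is generally identifiable in practice once the response and assignment models differ in one covariate. We determine what such a covariate achieves, assuming finitely many covariate values, compact parameter sets and a known direction of selection. For a normal population and logistic assignment, covariates that affect only the response leave the minimax error for the mean at order $n^{-1/8}$. An instrument of fixed strength improves it to $n^{-1/6}$ if it has two values, and to $n^{-1/2}$ if it has four or more and enters linearly. With three values the order is $n^{-1/4}$ or $n^{-1/6}$, according as an explicit function has no zero or changes sign. With an instrument, these rates are also attained over a nonparametric class of populations with exponential tails, and we find how they improve with the number of observed assignment indicators. Under a growth condition, no analytic link beats $n^{-1/8}$, $n^{-1/6}$ and $n^{-1/4}$ with no instrument, two values and three values, respectively. There is exactly one exception: the log-log link attains $n^{-1/2}$ with three values.

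## 1. Introduction

The responses observed under a treatment need not resemble those that the whole population would have produced. Pfeffermann and Landsman (2011), hereafter PL, address this problem through the *sample distribution*, whose density is proportional to the population density times the assignment probability. They combine a normal population with logistic assignment in order to compare private and public schools in Ireland, using data from the PISA survey.

The approach requires that the two factors can be recovered from their product. PL point out that uniqueness is not enough, since different populations may produce nearly equal sample distributions. Lee and Berger (2001) call this practical nonidentifiability. In their Section 5.2, PL assert that the difficulty generally disappears when the covariates of the two models differ in at least one component.

In this article we examine that assertion by computing minimax rates. A covariate excluded from the assignment model does not improve the rate obtainable from the sample distribution. A covariate excluded from the response model, an *instrument*, does improve it, but under the logistic link it needs four values to deliver the rate $n^{-1/2}$. The instrument of the PISA study, school location, has two. We also show that the lower bounds survive a change of link, with one exception, and that once an instrument is available the logistic rates can be attained without normality.

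Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 states the results and Section 5 contains the main arguments. Section 6 offers some concluding remarks. The remaining derivations are in the Appendices.

## 2. Model and formulation of the problem

### 2.1. The sample distribution

Consider first a single treatment, with assignment indicator $T$. The covariates are a vector $x$ with finitely many values and a scalar $h$ with values $h_1<\dots<h_k$. The population *pdf* and the probability assignment rule (PAR) are

$$
f_p(y|x)=N(\beta_0+x'\beta,\sigma^2),\qquad \Pr(T=1|y,x,h_j)=G(a_j+\delta y),\qquad a_j=\gamma_0+\gamma_1h_j. \tag{2.1}
$$

The link $G$ is known. PL use $G(t)=\Lambda(t)=1/(1+e^{-t})$. We write $\gamma=(\gamma_0,\gamma_1)$. The case $k=1$ means that there is no instrument, and then $\gamma=\gamma_0=a_1$. The sample *pdf* and the propensity score in cell $(x,h_j)$ are

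$$
g_j(y|x)=\frac{f_p(y|x)G(a_j+\delta y)}{P_j(x)},\qquad P_j(x)=\int f_p(y|x)G(a_j+\delta y)\,dy .
$$

We assume the following.

- $\theta=(\beta_0,\beta,\sigma)$ ranges over a compact box with nonempty interior, on which $\sigma>0$.
- $\delta$ ranges over $[0,\bar\delta]$ with $\bar\delta>0$, so the direction of selection is known.
- $\gamma$ ranges over a compact box $\Gamma$ with nonempty interior. If $k\ge2$, then $\gamma_1\neq0$ throughout $\Gamma$, so the instrument is not weak.

### 2.2. Formulation of the problem

In each cell we observe $n$ independent responses from $g_j(\cdot|x)$. Independently, we observe $m$ assignment indicators, that is, independent Bernoulli variables with mean $P_j(x)$, where $0\le m\le n$. The case $m=0$ corresponds to the sample likelihood (4.2) of PL. The case $m=n$ is the fixed-size counterpart of their full likelihood (4.3).

The target is $\mu=\sum_x\pi_xE_p(Y|x)$, with known population shares $\pi_x$. We study

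$$
\mathcal R(n,m)=\inf_{\hat\mu}\,\sup E|\hat\mu-\mu|,
$$

where the supremum is over the parameter space. Positive constants $c,C$ may depend on the link, the covariate values and the parameter space, but not on $n$ or $m$.

For upper bounds we also use an *enlarged model*, in which every $x$ has its own $(\delta,\gamma)\in[0,\bar\delta]\times\Gamma$ and its own population *pdf* $f$. If $k=1$, then $f$ is normal, with mean and positive variance in fixed compact intervals. If $k\ge2$, then $f$ is any density satisfying

$$
f\ge 1/M\ \text{ on }[-1,1],\qquad \int e^{3b|y|}f(y)\,dy\le M,\qquad b=\bar\delta+1. \tag{2.2}
$$

The bounds are taken wide enough to include (2.1).

## 3. Existing results, application to the PISA estimates

*Identification.* Since $\Lambda(t)=e^t\Lambda(-t)$, the logistic sample *pdf* is unchanged if all the assignment coefficients change sign and $\delta\sigma^2$ is added to $\beta_0$. This reflection is known. PL give an example without covariates, and Miao, Ding and Geng (2016) determine when it persists in the full likelihood. For the sample *pdf* it persists whatever the covariates are. Result 1 of PL, as stated in their article, therefore needs a sign restriction such as ours.

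The reflection is not negligible. Applied to the estimates in Tables 3 and 4 of PL, it moves the private school mean from 6.10 to 6.44 and the public school mean from 7.05 to 4.61. The average treatment effect (ATE) changes from $-0.95$ to $1.83$, while both sample distributions stay the same. The propensity scores do change, so the full likelihood used by PL distinguishes the two fits.

*Rates at a fixed parameter.* Singular information in selection models was studied by Lee and Chesher (1986) and by Rotnitzky et al. (2000). Hallin and Ley (2014) obtain the rates $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/8}$ at the symmetric point of skew-symmetric families. The submodel $k=1$, $\gamma_0=0$, $G=\Lambda$ is such a family, so the rate $n^{-1/8}$ at that particular point is not new. Gilbert, Lele and Vardi (1999) and Gilbert (2000) treat several biased samples from an unknown population with parametric weight functions, and obtain $\sqrt n$ asymptotics at a fixed regular parameter.

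*Uniform rates.* Heinrich and Kahn (2018) show that minimax rates for finite mixtures can be slower than the rate at every fixed parameter. The closest work to ours is Song (2026), who finds the minimax rate $n^{-1/3}$ for slopes in the normal/probit model with continuous covariates and observed selection indicators. In that experiment the indicators estimate the marginal selection index directly, and an instrument of fixed strength restores $\sqrt n$ accuracy.

We use two devices that also appear in these papers: matching the leading terms of two moving models, with the normal mean and variance absorbing two of the terms, and bounding parameter differences by a distance between distributions. In our problem the assignment index must itself be recovered from the responses, and this is why the number of instrument values matters.

## 4. Optimal rates

Define

$$
\psi_r(n,m)=\{n(m+1)^{r-1}\}^{-1/(2r)} .
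$$

### 4.1. Logistic assignment

For $k=3$ let

$$
\mathcal D(v_j)=\frac{v_3-v_2}{h_3-h_2}-\frac{v_2-v_1}{h_2-h_1},\qquad \Delta(\gamma)=\mathcal D(\sinh a_j).
$$

Thus $\mathcal D(v_j)=0$ exactly when $v_j$ is affine in $h_j$. For equally spaced $h_j$, $\Delta$ has the sign of $a_2$.

**Table 1.** *Order $r$ under the logistic link*

| Instrument | $r$ | Rate when $m=0$ |
|---|---|---|
| None ($k=1$) | 4 | $n^{-1/8}$ |
| $k=2$ | 3 | $n^{-1/6}$ |
| $k=3$, $\Delta$ takes both signs on $\Gamma$ | 3 | $n^{-1/6}$ |
| $k=3$, $\Delta$ has no zero on $\Gamma$ | 2 | $n^{-1/4}$ |
| $k\ge4$ | 1 | $n^{-1/2}$ |

The table omits only the borderline case in which $\Delta$ vanishes without changing sign.

**Result 1.** Let $G=\Lambda$ and let $r$ be as in Table 1. Let $0\le m\le n$, with $m=0$ if $k=1$. Then

$$
c\,\psi_r(n,m)\le\mathcal R(n,m)\le C\,\psi_r(n,m),
$$

both in model (2.1) and in the enlarged model.

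**Remark 1.** The lower bound holds however many components $x$ has and however strongly they affect the response, although none of them enters the PAR. With a binary instrument the rate is $n^{-1/6}(m+1)^{-1/3}$, which is of order $n^{-1/2}$ only if $m$ is of order $n$.

**Remark 2.** For $k\ge2$ the estimator attaining the bound is $\sqrt n$-consistent at every fixed parameter value, including $\delta=0$ (Section 5.4). The slow rates therefore cannot be discovered from pointwise rates of convergence.

**Remark 3.** Suppose that the instrument enters as a factor, so that $\gamma=(a_1,\dots,a_k)$ ranges over a compact box with nonempty interior on which $a_1\ne a_2$. Then Result 1 holds with $r=3$ for every $k\ge2$. Additional values help only through the linearity of the index. The proofs below cover this case.

### 4.2. Other links

Call $G$ *regular* if it is a real-analytic distribution function with positive density on $\mathbb R$, and if $L=\log G$ satisfies $|L^{(i)}(t)|\le Ce^{C|t|}$ for $1\le i\le5$. The logistic and probit links are regular. So are the log-log links $G(t)=\exp(-c_1e^{-c_2t})$, $c_1,c_2>0$.

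**Result 2.** Let $G$ be regular, $k\le3$ and $0\le m\le n$. In model (2.1),

$$
\mathcal R(n,m)\ge c\,\psi_{5-k}(n,m),
$$

unless $k=3$ and $G$ is a log-log link. In that case $\mathcal R(n,m)$ is of order $n^{-1/2}$.

The probit case with $m=0$ is the truncated selection model of Bloom and Killingsworth (1985). By Result 1, none of the exponents $1/8$, $1/6$ and $1/4$ in this general bound can be reduced.

### 4.3. The average treatment effect

Let $(Y_0,Y_1,T)$ have a joint distribution in each cell, under which both groups follow (2.1) with the logistic link. The parameters of group 1 range over the space of Section 2.1. Those of group 0 do so after the signs of its assignment coefficients are reversed. In each cell we observe $n$ responses from each group and $m$ indicators.

**Result 3.** Under the conditions of Result 1, the minimax risk for $\tau=\mu_1-\mu_0$ is of order $\psi_r(n,m)$. The lower bound holds even if $Y_1-Y_0$ is known to be the same for all units.

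## 5. Foundation of the results

### 5.1. Nearly equal sample distributions

In the expansion of $L(a_j+\delta y)$ in powers of $y$, linear and quadratic terms common to all $j$ can be transferred to the normal factor. The following definition describes when this hides a change in the mean.

**Definition 1.** Let $r\in\{2,3,4\}$. An *$r$-matched family* assigns to every small $s>0$ two points $(\delta,\gamma)$ and $(\tilde\delta,\tilde\gamma)$, at distance at most $Cs$, in a fixed compact subset of $(0,\infty)\times\operatorname{int}\Gamma$. The numbers

$$
b_i=\delta^iL^{(i)}(a_j)-\tilde\delta^iL^{(i)}(\tilde a_j),\qquad 1\le i<r,
$$

must be independent of $j$, with $|b_1|\ge cs$, and with $b_3=0$ if $r=4$. If $r=2$, put $b_2=0$.

**Lemma 1.** *If $G$ is regular and an $r$-matched family exists, then $\mathcal R(n,m)\ge c\,\psi_r(n,m)$.*

*Proof.* Fix an interior $\theta$ and a small $\omega>0$. Model A has parameters $(\theta,\omega\delta,\gamma)$. Model B has assignment parameters $(\omega\tilde\delta,\tilde\gamma)$ and population *pdf* proportional to

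$$
f^*(y|x)=f_p(y|x)\exp(\omega b_1y+\omega^2b_2y^2/2).
$$

This population is normal, with $\tilde\sigma^{-2}=\sigma^{-2}-\omega^2b_2$ and mean $\tilde\sigma^2\{(\beta_0+x'\beta)/\sigma^2+\omega b_1\}$. Since $b_1,b_2=O(s)$, both models lie in the parameter space for small $\omega,s$, and

$$
|\tilde\mu-\mu|=|\sigma^2\omega b_1+O(\omega^2s)|\ge c\,\omega s .
$$

In a given cell, the two sample *pdf*s are proportional to

$$
U=f_p\,\frac{G(a_j+\omega\delta y)}{G(a_j)},\qquad \tilde U=f^*\,\frac{G(\tilde a_j+\omega\tilde\delta y)}{G(\tilde a_j)} .
$$

Put $K(t)=L(\tilde a_j+\tilde\delta t)-L(a_j+\delta t)$. Then $K^{(i)}(0)=-b_i$ for $1\le i<r$, so $\log(\tilde U/U)$ is the remainder, at $t=\omega y$, of the Taylor polynomial of $K$ of degree $r-1$. Regularity and the mean value theorem give $|K^{(r)}(t)|\le Cse^{C|t|}$. Hence

$$
|\log(\tilde U/U)|\le Cs\omega^re^{C|y|}. \tag{5.1}
$$

Both $U$ and $\tilde U$ are at most $Ce^{-cy^2}$, and $\int U\ge c$. Also

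$$
(\sqrt U-\sqrt{\tilde U})^2\le\tfrac14\max(U,\tilde U)\log^2(\tilde U/U).
$$

Normalizing $\sqrt U$ and $\sqrt{\tilde U}$ multiplies their $L^2$ distance by at most $2(\int U)^{-1/2}$. Thus the squared Hellinger distance between the sample *pdf*s is at most $Cs^2\omega^{2r}$.

The propensity scores differ by $O(s)$ and are bounded away from 0 and 1. By subadditivity, the squared Hellinger distance between the laws of all the data is at most $C(ns^2\omega^{2r}+ms^2)$. Take

$$
s=c_0(m+1)^{-1/2},\qquad \omega=c_0\{(m+1)/n\}^{1/(2r)} .
$$

For small $c_0$ the total variation distance is at most $1/2$. The two risks of any estimator then sum to at least $|\tilde\mu-\mu|/2\ge c\,\psi_r(n,m)$. ∎

A shift of $\beta_0$ by $c_0n^{-1/2}$ shows in the same way that $\mathcal R(n,m)\ge cn^{-1/2}$ in all cases.

### 5.2. The lower bound in Result 2

Let $\lambda=L'$. This function is analytic, positive and integrable at $+\infty$, and hence not constant. Define

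$$
\Phi(\delta,\gamma)=
\begin{cases}
\big(\delta\lambda(a_1),\ \delta^3\lambda''(a_1)\big),&k=1,\\
\big(\delta\lambda(a_1),\ \delta\lambda(a_2),\ \delta^2[\lambda'(a_1)-\lambda'(a_2)]\big),&k=2,\\
\big(\delta\lambda(a_1),\ \delta\lambda(a_2),\ \delta\lambda(a_3)\big),&k=3.
\end{cases}
$$

Let $v$ be $(1,0)$, $(1,1,0)$ or $(1,1,1)$, respectively. If the Jacobian of $\Phi$ is nonzero at $(1,\gamma)$ for some interior $\gamma$, the local inverse gives the $(5-k)$-matched family

$$
(1,\gamma),\qquad(\tilde\delta,\tilde\gamma)=\Phi^{-1}\{\Phi(1,\gamma)-sv\},\qquad b_1=s. \tag{5.2}
$$

Lemma 1 then applies. Otherwise, by analyticity, the Jacobian vanishes at $(1,\gamma)$ for all real $\gamma$. We determine when this can happen.

*Case $k=1$.* The Jacobian is $\lambda^4(\lambda''/\lambda^3)'$, so $\lambda''=A\lambda^3$ for a constant $A$. If $A\le0$, then $\lambda$ is positive and concave on $\mathbb R$, hence constant. If $A>0$, then $\lambda$ is strictly convex and tends to infinity at one end of the line. There $(\lambda')^2=A\lambda^4/2+\text{const}$ gives $|(1/\lambda)'|\to\sqrt{A/2}$, contradicting $1/\lambda\to0$.

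*Case $k=2$.* In the coordinates $(\delta,a_1,a_2)$, and where $\lambda'\ne0$, the Jacobian is

$$
\lambda'(a_1)\lambda'(a_2)\{N(a_1)-N(a_2)\},\qquad N=2\lambda'-\lambda\lambda''/\lambda' .
$$

So $N$ equals a constant $2B$ on some interval. There $\{(\lambda'-B)/\lambda^2\}'=\lambda'(2B-N)/\lambda^3=0$, and by analyticity $\lambda'=A\lambda^2+B$ on $\mathbb R$. A solution of this autonomous equation is monotone. Integrability then gives $\lambda(+\infty)=0$ and hence $B=0$. Now $1/\lambda$ is affine and positive on $\mathbb R$, so it is constant, a contradiction.

*Case $k=3$.* The Jacobian is the determinant with rows $(\lambda(a_j),\lambda'(a_j),h_j\lambda'(a_j))$. On an interval where $\lambda'\ne0$, its vanishing means $\mathcal D\{(\lambda/\lambda')(a_j)\}=0$. Dividing by $\gamma_1^2$ and letting $\gamma_1\to0$ gives $(\lambda/\lambda')''=0$. Thus $\lambda=(At+B)\lambda'$ on $\mathbb R$. Positivity forces $A=0$ and integrability forces $B<0$. Since $L(t)=-\int_t^\infty\lambda$, the link is log-log.

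This proves the lower bound. The upper bound in the exceptional case is proved in Appendix B. ∎

### 5.3. The lower bound in Result 1

For the logistic link put

$$
u_j=\frac\delta2\tanh\frac{a_j}2,\qquad w_j=\frac{\delta^2}4-u_j^2 .
$$

The first four derivatives of $\log\Lambda(a_j+\delta y)$ at $y=0$ are

$$
\delta/2-u_j,\qquad -w_j,\qquad 2u_jw_j,\qquad 2w_j^2-4u_j^2w_j. \tag{5.3}
$$

Only the cases with $r=3$ remain. Take

$$
\delta=1,\qquad\tilde\delta=e^s,\qquad\tilde a_j=2\operatorname{artanh}\{e^{-s}\tanh(a_j/2)\}. \tag{5.4}
$$

Every $u_j$ is preserved. By (5.3), $b_1=(1-e^s)/2$ and $b_2=(e^{2s}-1)/4$ for all $j$. This is a 3-matched family if $k=2$ or if the instrument is a factor.

For $k=3$ we also need $\mathcal D(\tilde a_j)=0$. Since $\partial\tilde a_j/\partial s=-\sinh a_j$ at $s=0$, we have $\mathcal D(\tilde a_j)/s\to-\Delta(\gamma)$ uniformly on $\Gamma$. Choose two interior points at which $\Delta$ has opposite signs. For each small $s$, the intermediate value theorem gives a $\gamma$ on the segment joining them for which $\mathcal D(\tilde a_j)=0$. Lemma 1 completes the proof. ∎

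### 5.4. The upper bound in Result 1

We need two lemmas, both proved in Appendix A. Write $\|\cdot\|$ for the norm of $L^2[-1,1]$.

**Lemma 2.** *Let $L(t)$ be $\log\Lambda(t)$ or $-e^{-t}$. Let $R(y)$ be an arbitrary polynomial of degree at most two plus at most four terms $\pm L(a_i+\delta_iy)$, with $a_i,\delta_i$ in a fixed bounded set. Then $R$ and its first four derivatives are bounded on $[-2,2]$ by $C\|R\|$.*

For $k=1$, let $J(\delta,\gamma)$ consist of the last two entries of (5.3). For $k\ge2$, let it consist of the differences between cell $j$ and cell 1, $j=2,\dots,k$, in the first $r$ entries of (5.3). For two points of $[0,\bar\delta]\times\Gamma$, put

$$
\rho=\max(\delta,\tilde\delta),\qquad d=|\delta-\tilde\delta|+\rho|\gamma-\tilde\gamma| .
$$

**Lemma 3.** *In each case of Table 1 and Remark 3, $\rho^{r-1}d\le C|J(\delta,\gamma)-J(\tilde\delta,\tilde\gamma)|$.*

It suffices to estimate the mean for each $x$ separately, so we drop $x$ from the notation. For $k=1$ the normal densities also satisfy (2.2) for some $M$. By (2.2), $P_j\ge c$, $g_j\le Cf$, and $g_j\ge c$ on $[-1,1]$. Let $F_j$ be the *cdf* of $g_j$. For two members of the enlarged model define

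$$
\varepsilon=\sum_j\int e^{b|y|}|F_j-\tilde F_j|\,dy,\qquad \eta=\sum_j|P_j-\tilde P_j| .
$$

Integration by parts gives

$$
\Big|\int\varphi\,(g_j-\tilde g_j)\Big|\le A\varepsilon\qquad\text{whenever }|\varphi'(y)|\le Ae^{b|y|}. \tag{5.5}
$$

**Lemma 4.** *If $k\ge2$, then $|\mu-\tilde\mu|\le C(\varepsilon+\varepsilon^{1/r}\eta^{1-1/r})$. If $k=1$, then $|\mu-\tilde\mu|\le C(\varepsilon+\varepsilon^{1/4})$.*

*Proof. Step 1: the assignment parameters.* Let $\chi\ge0$ be smooth, supported in $[-2,2]$ and equal to 1 on $[-1,1]$. For $k\ge2$ we have $g_j=e^{S}g_1$, where

$$
S=L(a_j+\delta y)-L(a_1+\delta y)+\log(P_1/P_j).
$$

With $R=S-\tilde S$,

$$
\int\chi R\,(e^S-e^{\tilde S})g_1=\int\chi R\,(g_j-\tilde g_j)-\int\chi Re^{\tilde S}(g_1-\tilde g_1).
$$

The integrand on the left is nonnegative, and is at least $cR^2$ on $[-1,1]$. By (5.5) and Lemma 2, the right side is at most $C\varepsilon\|R\|$. For $k=1$, take instead $R=\log(g_1/\tilde g_1)$, which is also covered by Lemma 2, and use

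$$
c\|R\|^2\le\int\chi R\,(g_1-\tilde g_1)\le C\varepsilon\|R\|. \tag{5.6}
$$

In both cases $\|R\|\le C\varepsilon$. The components of $J-\tilde J$ are derivatives at 0 of these functions $R$. Lemmas 2 and 3 therefore give

$$
|J-\tilde J|\le C\varepsilon,\qquad\rho^{r-1}d\le C\varepsilon. \tag{5.7}
$$

*Step 2: the mean.* Let $p_j=\Lambda(a_j)$ and

$$
W_j(y)=\frac{p_j}{\Lambda(a_j+\delta y)}=1+(1-p_j)(e^{-\delta y}-1).
$$

Then $\int W_jg_j=p_j/P_j$ and $\int yW_jg_j=\mu p_j/P_j$. Moreover $|W_j-\tilde W_j|\le Cd|y|e^{\bar\delta|y|}$. By (2.2) and (5.5), each of the two integrals differs between the models by at most $C(d+\varepsilon)$. Since $\mu$ is bounded and $p_j/P_j$ lies between positive constants,

$$
|\mu-\tilde\mu|\le C(d+\varepsilon),\qquad |p_j-\tilde p_j|\le C(d+\varepsilon+\eta). \tag{5.8}
$$

If $k=1$, then $d\le C\rho$ and (5.7) give $d^4\le C\varepsilon$, which proves the claim.

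*Step 3: the propensity scores.* Let $k\ge2$. Up to sign, $\delta(p_2-p_1)$ is a component of $J$, and $|p_2-p_1|\ge c$. Hence $|\delta-\tilde\delta|\le C(\varepsilon+\rho|\gamma-\tilde\gamma|)$. Also $|\gamma-\tilde\gamma|\le C\max_j|p_j-\tilde p_j|$. By (5.8),

$$
d\le C\{\varepsilon+\rho(d+\varepsilon+\eta)\}.
$$

If $\rho$ is below a small constant, this yields $d\le C(\varepsilon+\rho\eta)$. For larger $\rho$ the same bound follows from (5.7). Combining it with (5.7), for $\rho>0$,

$$
d\le C\{\varepsilon+\min(\rho\eta,\varepsilon\rho^{1-r})\}\le C(\varepsilon+\varepsilon^{1/r}\eta^{1-1/r}).
$$

If $\rho=0$, then $d=0$. Now apply (5.8). ∎

*The estimator.* Let $\hat F_j$ be the empirical *cdf*, and let $\hat P_j$ be the mean of the indicators, or $1/2$ if $m=0$. For a member $\xi$ of the enlarged model, define

$$
Q(\xi)=\sqrt n\sum_j\int e^{b|y|}|\hat F_j-F_j|\,dy+\sqrt{m+1}\sum_j|\hat P_j-P_j| .
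$$

Fix a sequence that is dense in the model for the distance $\varepsilon+\eta$. Let $\hat\xi$ be its first member with $Q(\hat\xi)\le\inf Q+1$, and let $\hat\mu$ be the population mean under $\hat\xi$.

At the true $\xi$, (2.2) gives

$$
E|\hat F_j-F_j|\le\{F_j(1-F_j)/n\}^{1/2}\le Cn^{-1/2}e^{-3b|y|/2},
$$

so $Z=2Q(\xi)+1$ satisfies $EZ\le C$. By the triangle inequality, the distances between $\hat\xi$ and $\xi$ satisfy $\varepsilon\le Z/\sqrt n$ and $\eta\le Z/\sqrt{m+1}$. Since $n^{-1/2}\le C\psi_r(n,m)$, Lemma 4 gives $|\hat\mu-\mu|\le CZ\psi_r(n,m)$. This proves Result 1. ∎

For Remark 2, note that (5.7) gives $d\le C\varepsilon\delta^{1-r}$ when the true $\delta$ is positive. When $\delta=0$ and $k\ge2$ we have $J=0$, so $d\le C\tilde\delta\le C|\tilde J|\le C\varepsilon$.

## 6. Summary remarks

Within the model of Section 2, one excluded covariate does not by itself make the sample distribution practically identifiable. Under the logistic link, uniform $\sqrt n$ accuracy is obtained from an instrument with four values entering linearly, or from an instrument with fewer values together with assignment indicators in proportion to the responses. This quantifies the advantage of the full likelihood preferred by PL. Result 1 also bears on their closing question about nonparametric population models: with an instrument, replacing normality by (2.2) does not change the rate.

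The bounds concern the worst case. The least favorable models have small $\delta$ when $m/n$ is small, and only the instrument enters their PAR alongside the response. Further covariates with nonzero assignment coefficients may supply more information. The PISA analysis has such covariates and uses the full likelihood, so our results do not refute its empirical conclusion. We have not determined the exact rate for $k=1$ with $m>0$, or proved matching upper bounds for the probit link. Our estimator establishes attainability, and we have not studied its computation.

## Appendix A: Proofs of Lemmas 2 and 3

### Proof of Lemma 2

Let $\Pi=\prod_i(1+e^{-a_i-\delta_iy})$ in the logistic case and $\Pi=1$ otherwise. Put $H=R'\Pi$. Then $H$ is a linear combination of the functions $e^{-\delta_Iy}$ and $ye^{-\delta_Iy}$, where $\delta_I=\sum_{i\in I}\delta_i$ and $I$ runs over all subsets of the indices. Hence

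$$
\prod_I(d/dy+\delta_I)^2H=0 .
$$

This is a monic linear differential equation of order at most 32 with bounded constant coefficients. Let $\nu$ be the Euclidean norm of the initial data of $H$ at 0. Solutions depend linearly on the initial data and continuously on the coefficients, and a nonzero solution cannot vanish on an interval. By compactness, $H$ and its first three derivatives are at most $C\nu$ in absolute value on $[-2,2]$, and $\int_{-1}^1(1-y^2)H^2\ge c\nu^2$. Therefore

$$
c\nu^2\le\int_{-1}^1(1-y^2)HR'=-\int_{-1}^1\{(1-y^2)H\}'R\le C\nu\|R\| .
$$

Thus $\nu\le C\|R\|$, which bounds $R'=H/\Pi$ and its first three derivatives. Since $|R|\le\|R\|$ at some point of $[-1,1]$, it bounds $R$ as well. ∎

### Proof of Lemma 3

We first show that on $(0,\infty)\times\Gamma$ the map $J$ is nonzero, one-to-one, and has an injective derivative. For $k\ge2$ it is nonzero because $u_1\neq u_2$. Note that $(\delta,u_1,\dots,u_k)$ determines $\gamma$ smoothly. With dots denoting a tangent vector,

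$$
\dot u_j=\frac{\dot\delta\sinh a_j+\delta\dot a_j}{2+2\cosh a_j}. \tag{A.1}
$$

*Case $r=4$.* Here $J/2=(A,B)$, with $A=u_1w_1$ and $B=w_1^2-2A^2/w_1$. If $A=0$, then $B>0$, so $J\ne0$. For fixed $A$, the derivative of $B$ in $w_1>0$ is positive. Hence $w_1$, $u_1=A/w_1$ and $\delta=2(w_1+u_1^2)^{1/2}$ are smooth functions of $J$.

*Case $r=3$.* The vector $J$ gives all the differences $u_j-u_1$, together with

$$
u_2^2-u_1^2\qquad\text{and}\qquad\tfrac14\delta^2(u_2-u_1)-(u_2^3-u_1^3).
$$

Since $u_2\neq u_1$, these determine smoothly first $u_1+u_2$, then all the $u_j$, and then $\delta$.

*Case $r=2$.* As above, $J$ determines $u_1,u_2,u_3$ smoothly. If all $\dot u_j=0$, applying $\mathcal D$ to the numerators in (A.1) gives $\dot\delta\,\Delta(\gamma)=0$. So $\dot\delta=0$, and then all $\dot a_j=0$.

To see that $J$ is one-to-one, fix the $u_j$ and put

$$
\phi(\zeta)=\mathcal D\{2\operatorname{artanh}(\zeta u_j)\},\qquad 0\le\zeta<1/\max_j|u_j| .
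$$

A parameter point with these $u_j$ gives a zero $\zeta=2/\delta$ of $\phi$, at which $\phi'(\zeta)=\Delta(\gamma)/\zeta$. As $\Delta$ has one sign on $\Gamma$, two distinct such points would give two zeros with nonzero slopes of the same sign, and hence a third zero between them. Since also $\phi(0)=0$, the derivative $\phi'$ would have three positive zeros. But $\phi'=\mathcal D\{2u_j/(1-\zeta^2u_j^2)\}$ is a nonzero rational function whose numerator has degree at most two in $\zeta^2$, a contradiction.

*Case $r=1$.* Suppose that all $\dot u_j$ equal $q$. Since $\gamma_1\ne0$, $\dot a_j$ is affine in $a_j$. By (A.1), the function

$$
a\mapsto\dot\delta\sinh a-2q\cosh a+\delta\dot a-2q
$$

has four zeros. Its second derivative then has two, which forces $\dot\delta=q=0$, and hence $\dot a_j=0$.

Next suppose that $u_j-\tilde u_j$ is constant in $j$. Write $a(h)=\gamma_0+\gamma_1h$, and recall that $\gamma_1$ and $\tilde\gamma_1$ have the same sign. Rolle's theorem, applied to $\delta\tanh\{a(h)/2\}-\tilde\delta\tanh\{\tilde a(h)/2\}$, shows that

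$$
(\delta|\gamma_1|)^{1/2}\cosh\{\tilde a(h)/2\}-(\tilde\delta|\tilde\gamma_1|)^{1/2}\cosh\{a(h)/2\}
$$

has three zeros in $h$. A nonzero sum $\sum_ic_ie^{t_ih}$ with increasing $t_i$ has no more real zeros than the sequence $c_i$ has sign changes [Pólya and Szegő (1976), Part V]. If $\gamma_1\ne\tilde\gamma_1$, our sum has only two sign changes. So $\gamma_1=\tilde\gamma_1$, and both coefficients of the resulting two-term sum vanish. That is, $\delta^{1/2}e^{\pm\tilde\gamma_0/2}=\tilde\delta^{1/2}e^{\pm\gamma_0/2}$, whence $\delta=\tilde\delta$ and $\gamma_0=\tilde\gamma_0$.

*The uniform bound.* The three properties imply

$$
|J(1,\gamma)-J(t,\tilde\gamma)|\ge c\,(|1-t|+|\gamma-\tilde\gamma|),\qquad t\in[0,1],\quad\gamma,\tilde\gamma\in\Gamma. \tag{A.2}
$$

Otherwise the ratio of the two sides tends to zero along a convergent sequence of pairs. The two limits have the same $J$. They therefore coincide, because $J$ is one-to-one for $t>0$ and vanishes only at $t=0$. A subsequence of the normalized differences then converges to a unit vector in the kernel of the derivative, which is impossible.

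Finally, suppose without loss of generality that $\delta=\rho>0$, and take $t=\tilde\delta/\rho$. Each component of $J$ is homogeneous in $\delta$ of degree between 1 and $r$. Since $\rho\le\bar\delta$, (A.2) gives $d/\rho\le C\rho^{-r}|J(\delta,\gamma)-J(\tilde\delta,\tilde\gamma)|$. ∎

## Appendix B: The log-log link and the treatment effect

### The upper bound in Result 2

An affine change of the assignment parameters reduces the link to $L(t)=-e^{-t}$. Fix $x$ and let $\mu$ be the corresponding population mean. Argument (5.6) applies in each cell. With Lemma 2, it shows that the quantities

$$
(\log g_j)'(0)=\mu/\sigma^2+\delta e^{-a_j},\qquad -(\log g_j)''(0)=1/\sigma^2+\delta^2e^{-a_j} \tag{B.1}
$$

differ by at most $C\varepsilon$ between any two members of (2.1).

Consider $J^*(\kappa,\gamma_1)=\kappa\,(e^{-\gamma_1h_j}-e^{-\gamma_1h_1})_{j=2,3}$, which is nonzero for $\kappa>0$. If $\kappa e^{-\gamma_1h}-\tilde\kappa e^{-\tilde\gamma_1h}$ takes the same value at three points, its derivative has two zeros and so vanishes identically. The same is true of $(\dot\kappa-\kappa\dot\gamma_1h)e^{-\gamma_1h}$. Since $\gamma_1\ne0$, it follows that $J^*$ is one-to-one with injective derivative.

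The argument for (A.2), with $r=1$, now shows that $\kappa e^{-\gamma_1h_1}$ is a Lipschitz function of $J^*$ for $\kappa\ge0$. Apply this to the differences between cells in (B.1), with $\kappa=\delta e^{-\gamma_0}$ and with $\kappa=\delta^2e^{-\gamma_0}$. Both $\delta e^{-a_1}$ and $\delta^2e^{-a_1}$ differ by at most $C\varepsilon$ between the models. By (B.1), so do $\mu/\sigma^2$ and $1/\sigma^2$, and therefore $\mu$. The estimator of Section 5.4, computed over (2.1), has risk at most $Cn^{-1/2}$. ∎

### Proof of Result 3

For the upper bound, apply Result 1 to $Y_1$ and to $-Y_0$. Replacing $\Gamma$ by $-\Gamma$ does not change $r$.

For the lower bound, let $r\ge2$. We first check that the matched family can be chosen with $|\delta-\tilde\delta|\ge cs$. This is clear for (5.4). For (5.2) we need $d\tilde\delta/ds\ne0$ at $s=0$.

- If $k=1$, analyticity allows us to choose $\gamma$ so that also $\lambda'''(a_1)\ne0$. If $d\tilde\delta/ds=0$, the second component of $\Phi$ forces $d\tilde a_1/ds=0$, contradicting $b_1=s$.
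- If $k=3$, then $d\tilde\delta/ds=0$ would give $d\tilde a_j/ds=-1/\lambda'(a_j)=2+2\cosh a_j$. The left side is affine in $h_j$ and the right side is strictly convex, a contradiction.

Generate $(Y_1,T)$ from Models A and B of Lemma 1. Put $Y_0=Y_1$ in A and $Y_0=Y_1-\tilde\tau$ in B. In Model B, group 0 has a normal population and PAR $\Lambda(-\tilde a_j-\omega\tilde\delta\tilde\tau-\omega\tilde\delta y)$. By the identity $\Lambda(-t)=e^{-t}\Lambda(t)$, the log ratio of the sample *pdf*s of group 0 is, up to a constant, $\log(\tilde U/U)+V_j(y)-V_j(0)$, where

$$
V_j(y)=\{\omega(\delta-\tilde\delta)-\tilde\tau/\tilde\sigma^2\}y+L(\tilde a_j+\omega\tilde\delta\tilde\tau+\omega\tilde\delta y)-L(\tilde a_j+\omega\tilde\delta y).
$$

As a function of $\tilde\tau$, $V_1'(0)$ equals $\omega(\delta-\tilde\delta)$ at zero and has derivative between $-C$ and $-c$. Choose $\tilde\tau$ so that $V_1'(0)=0$. Then $c\,\omega s\le|\tilde\tau|\le C\omega s$, and the parameters of group 0 are admissible for small $\omega,s$.

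Since $L''$ and $L'''$ are bounded, $|V_j''|\le C\omega^4s$ and $|V_j'(0)|\le C\omega^3s$. The latter bound is needed only when $k\ge2$, and then $r\le3$. Consequently

$$
|V_j(y)-V_j(0)|\le Cs\omega^r(|y|+y^2).
$$

Thus (5.1) and the Gaussian envelope hold for group 0 as well. The two models have treatment effects $0$ and $\tilde\tau$, and the rest of the proof of Lemma 1 applies.

If $r=1$, use the same interior model for $(Y_1,T)$ in A and B, and take $\tilde\tau=c_0n^{-1/2}$. The log ratio for group 0 is then $O(\tilde\tau|y|)$ up to a constant, which gives the bound $cn^{-1/2}$. ∎
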